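# Scattering control of the arcsine law: occupation times of a controlled Brownian spider

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian spider with $I$ rays starts at the vertex, and a controller chooses its spinning measure from the past. We ask what the controller can do to the fractions of time spent on the rays. If all spinning measures are allowed, scattering onto the least occupied ray minimizes every continuous symmetric convex cost in expectation, at every horizon. The fractions then have the law of $(G_j^{-1}/\sum_iG_i^{-1})_j$, with independent arcsine variables $G_j$. For two rays and unconstrained control, we find the value and the optimal feedback for every $C^1$ convex cost. In the same setting, the ratio of the two occupation times can be made to converge in law to $\rho$ if and only if both $\rho$ and $1/\rho$ have an independent arcsine factor. We also characterize the limit laws for any number of rays and any compact convex set of spinning measures. Finally, for two rays with weights at least $\zeta>0$, a bang-bang rule is optimal for all continuous symmetric convex costs.

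**Key words:** scattering control, Walsh's spider, arcsine law, occupation times, convex order.

**MSC2020 subject classifications:** 93E20, 60J55, 60J65, 60F05.

## 1. Introduction

### 1.1. General introduction

Ohavi [14] introduced the *scattering control* of a spider diffusion. A particle diffuses on a star-shaped network, and a controller acts at the vertex by choosing the probabilities with which the particle enters the rays. The rewards in [14] depend on time, position and local time, and the value function is described by a Hamilton–Jacobi–Bellman system.

The most direct effect of scattering is to divide time among the rays. Without control, this division is the subject of the arcsine laws. Let $A_j(t)$ be the time spent on ray $j$ up to time $t$. For two equally likely Brownian rays, $A_1(t)/t$ has Lévy's arcsine law [11]. For $I$ equally likely rays, Barlow, Pitman and Yor [2] proved that
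$$\frac{A(t)}{t}\overset{d}{=}\Big(\frac{\chi_j^{-2}}{\sum_i\chi_i^{-2}}\Big)_{j\le I},\tag{1.1}$$
where the $\chi_j$ are independent standard Gaussian variables. Time is shared unevenly because a few excursions occupy most of it.

This paper asks: **how evenly can a scattering controller share time among the rays, and which laws can replace the arcsine law?**

The controller chooses a ray before knowing the length of the excursion, so perfect balance is impossible. We find the exact limit for Brownian rays. The best rule sends the particle to the ray on which it has spent least time. Under this rule, (1.1) holds with $\chi_j^2$ replaced by an arcsine variable. For two rays, every control satisfies the sharp bounds
$$\mathbb E\big(A_1(T)-A_2(T)\big)^2\ge\Big(1-\frac2\pi\Big)T^2,\qquad \mathbb E\min\big(A_1(T),A_2(T)\big)\le\frac T4 .\tag{1.2}$$

We also determine all limit laws of $A(t)/t$ that a control can produce. For example, with two rays, the law $\mathrm{Beta}(a,b)$ can be produced exactly when $a,b\le 1/2$.

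### 1.2. Review of literature

Lamperti [10] classified the limit laws of occupation fractions for processes that regenerate at a junction. They form a two-parameter family; see also Watanabe [19]. Extensions to several rays and to general diffusions are due to Barlow–Pitman–Yor [2], Pitman–Yor [16], Yano [20] and Salminen–Stenlund [18]. In these works the spinning measure is constant.

Spinning measures depending on time or local time were constructed in [1, 4, 13]. Control and stopping of Walsh semimartingales were studied in [8]. I know of no earlier work on the control of the occupation times. Our costs depend on the path and lie outside the class of [14], whose results we do not use.

Several ideas below have precedents.

* The closest optimality result is that of Foss [5] and Daley [3]: assigning each job to the least loaded server is optimal in a multi-server queue for Schur-convex criteria. We borrow the idea of exchanging two jobs. Here there are infinitely many jobs and the last is cut off by the horizon, and the Schur-convex statement becomes false (Remark 4.3).
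* Representing an allocation rule as a time change of independent processes comes from the theory of continuous bandits [12, 1].
* Poisson sampling of excursions is classical [15].
* Recovering a feedback from an occupation measure is the linear programming approach to control [9].
* Propagating monotonicity through a dynamic programming recursion is standard in queueing control [7].

### 1.3. Organization of the paper

Section 2 states the problem and the results. Section 3 proves compactness of the controls and reduces the problem to dynamic programming on a lattice. Section 4 treats the least occupied ray rule, Section 5 general convex costs for two rays, and Section 6 the limit laws. Section 7 treats two rays with non-degenerate spinning measures. The Appendix contains elementary computations.

## 2. Formulation of the problem and main results

### 2.1. Notations and definitions

Fix $I\ge2$. The network $\mathcal N$ consists of $I$ copies of $[0,\infty)$ glued at the vertex $\mathbf 0$. Its points are written $(x,i)$. Let $e_1,\dots,e_I$ be the standard basis of $\mathbb R^I$, and put
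$$\Delta=\Big\{p\in[0,1]^I:\sum_jp_j=1\Big\},\qquad \mathcal O_\zeta=\{p\in\Delta:\ p_j\ge\zeta\text{ for all }j\}.$$
Throughout, $\mathcal O$ is a nonempty compact convex subset of $\Delta$. A function on $\Delta$ is *symmetric* if it is invariant under permutations of the coordinates. We write $|k|=\sum_j|k_j|$ and $z^k=\prod_jz_j^{k_j}$.

The variables $G,G_1,\dots,G_I$ are independent, with the arcsine density $1/(\pi\sqrt{g(1-g)})$ on $(0,1)$. We set
$$\Pi=\Big(\frac{G_j^{-1}}{\sum_iG_i^{-1}}\Big)_{j\le I}.$$

### 2.2. Admissible rules

**Definition 2.1.** A *controlled spider* is a continuous adapted $\mathcal N$-valued process $X=(x,i)$ with $X(0)=\mathbf 0$, on a filtered probability space satisfying the usual conditions, such that the processes $x_j=x\mathbf 1_{\{i=j\}}$ satisfy
$$x_j(t)=\int_0^t\mathbf 1_{\{x_j>0\}}\,dW+l_j(t),\qquad l_j(t)=\int_0^t\mathcal S_j\,dl,\qquad \int_0^\infty\mathbf 1_{\{x=0\}}\,dt=\int_0^\infty\mathbf 1_{\{x>0\}}\,dl=0 .\tag{2.1}$$
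Here $W$ is a Brownian motion of the filtration, $l$ is continuous, adapted and nondecreasing with $l(0)=0$, and the spinning measure $\mathcal S$ is a progressive $\Delta$-valued process. We write $X\in\mathcal A(\mathcal O)$ if $\mathcal S$ takes values in $\mathcal O$.

This is the stochastic-equation form of the admissible rules of [14], with unit diffusion coefficients and no drift. The relaxed control is replaced by its barycenter. The non-degeneracy assumption of [14] corresponds to $\mathcal O\subset\mathcal O_\zeta$ for some $\zeta>0$.

The occupation times are
$$A_j(t)=\int_0^t\mathbf 1_{\{x_j(s)>0\}}\,ds .$$
The process $x=W+l$ is a reflecting Brownian motion, so $\mathbb E\,dl(t)=dt/\sqrt{2\pi t}$. The class $\mathcal A(\mathcal O)$ is invariant under Brownian scaling.

We call a controlled spider **fair** if it only scatters onto least occupied rays, that is, if almost surely
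$$\int_0^\infty\big(A_j-\min_iA_i\big)\,dl_j=0\qquad\text{for every }j.\tag{2.2}$$

### 2.3. Main results

**Theorem 2.2 (The fair spider).**

(i) *A fair spider exists and is unique in law. For every $T>0$, it satisfies $A(T)/T\overset d=\Pi$ and $\mathbb P(x_j(T)>0\mid A(T))=A_j(T)/T$.*

(ii) *For every controlled spider, every $T>0$ and every continuous symmetric convex $\phi:\Delta\to\mathbb R$,*
$$\mathbb E\,\phi\big(A(T)/T\big)\ge\mathbb E\,\phi(\Pi).$$
*The right side is also the infimum of the left side over $\bigcup_{\zeta>0}\mathcal A(\mathcal O_\zeta)$.*

(iii) *In particular, every controlled spider satisfies*
$$\mathbb E\sum_jA_j(T)^2\ge\frac{T^2}2\Big(1+\mathbb E\min_{j\le I}\chi_j^2\Big).$$
*Equality holds for the fair spider, and equality forces (2.2) with the integral taken over $[0,T]$.*

For $I=2$, the optimal law has density
$$\frac1{\pi^2p(1-p)}\,\log\frac{\sqrt p+\sqrt{1-p}}{\big|\sqrt p-\sqrt{1-p}\big|},\qquad 0<p<1,\tag{2.3}$$
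and (1.2) follows; see the Appendix.

For two rays, the cost need not be symmetric.

**Theorem 2.3 (Convex costs for two rays).** *Let $I=2$ and let $\phi\in C^1[0,T]$ be convex. On the triangle $\mathcal T=\{a\in\mathbb R_+^2:a_1+a_2\le T\}$, put*
$$K(a)=\mathbb E\,\phi'\big(a_1+(T-a_1-a_2)G\big).$$
*Then*
$$\min_{X\in\mathcal A(\Delta)}\mathbb E\,\phi(A_1(T))=\phi(0)+\frac1\pi\iint_{\mathcal T}\frac{\min(K(a),0)}{\sqrt{a_1a_2}}\,da_1\,da_2 .$$
*A spider is optimal if and only if, almost surely,*
$$\int_0^TK^+(A)\,dl_1=\int_0^TK^-(A)\,dl_2=0.\tag{2.4}$$

Thus the controller evaluates the marginal cost as if the remaining time were shared by the arcsine law. Ray 1 is chosen when this marginal cost is negative, and ray 2 when it is positive.

**Theorem 2.4 (Attainable limit laws).** *For a probability measure $\Lambda$ on $\Delta$, the following are equivalent.*

(a) *For some $X\in\mathcal A(\mathcal O)$, the law of $A(t)/t$ converges to $\Lambda$ as $t\to\infty$.*

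(b) *For some $X\in\mathcal A(\mathcal O)$, the law of $A(t)/t$ is $\Lambda$ for every $t>0$.*

(c) *There are a probability measure $\nu$ on $\Delta$ and a Borel map $\vartheta:\Delta\to\mathcal O$ such that, for all $\lambda\in(0,\infty)^I$,*
$$\int\frac{\sum_j\lambda_j^{1/2}\vartheta_j(p)}{\sqrt{\lambda\cdot p}}\,\nu(dp)=1,\qquad \int\frac{\sum_j\lambda_j^{-1/2}\vartheta_j(p)}{\sqrt{\lambda\cdot p}}\,\nu(dp)=\int\frac{\Lambda(dp)}{\lambda\cdot p}.\tag{2.5}$$

*If $I=2$ and $\mathcal O=\Delta$, let $\rho\in[0,\infty]$ have the law of $p_2/p_1$ under $\Lambda$. Then (a)–(c) are equivalent to:*

(d) *There are $[0,\infty]$-valued variables $Y_1,Y_2$, independent of $G$, such that $\rho\overset d=GY_1$ and $1/\rho\overset d=GY_2$.*

**Corollary 2.5.** *Let $I=2$ and $\mathcal O=\Delta$. The law $\mathrm{Beta}(a,b)$ is a possible limit law of $A_1(t)/t$ if and only if $a\le\frac12$ and $b\le\frac12$. No control makes $A_1(t)/t$ converge in probability to a constant in $(0,1)$.*

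**Theorem 2.6 (Non-degenerate scattering for two rays).** *Let $I=2$ and $0<\zeta<\frac12$. There is a spider in $\mathcal A(\mathcal O_\zeta)$, unique in law, such that almost surely, for $dl$-almost every $t$,*
$$\mathcal S_1=1-\zeta\ \text{ on }\{A_1<A_2\},\qquad \mathcal S_1=\zeta\ \text{ on }\{A_1>A_2\}.\tag{2.6}$$
*It minimizes $\mathbb E\,\phi(A(T)/T)$ over $\mathcal A(\mathcal O_\zeta)$, for every $T>0$ and every continuous symmetric convex $\phi$.*

## 3. Compactness of the admissible rules and dynamic programming

### 3.1. Marks and transform identities

A controlled spider is *marked at rate $n$* if its filtration carries a Poisson process of rate $n$. Any spider can be marked by adjoining an independent Poisson process.

Let $\tau_h$ be the time of the $h$-th mark, with $\tau_0=0$. Let $N_j(t)$ count the marks in $(0,t]$ at which $x_j>0$. Each $N_j-nA_j$ is a martingale, and almost surely no mark falls at the vertex. Doob's inequality gives
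$$\mathbb E\sup_{t\le T}|N(t)/n-A(t)|\le C\sqrt{T/n},\tag{3.1}$$
where $C$ depends only on $I$.

Every map $\theta:\mathbb Z_+^I\to\mathcal O$ defines a marked spider in $\mathcal A(\mathcal O)$ with $\mathcal S(t)=\theta(N(t))$. To construct it, run a Walsh Brownian motion with constant spinning measure $\theta(N(\tau_h))$ between $\tau_h$ and $\tau_{h+1}$. Equation (2.1) is the Freidlin–Sheu formula [6] on each such interval. We call this the spider *with feedback $\theta$*.

**Lemma 3.1.** *Let $\lambda\in(0,\infty)^I$ and $Y=e^{-\lambda\cdot A}$. Alternatively, for a spider marked at rate $n$, let $z\in(0,1)^I$, $\lambda_j=n(1-z_j)$ and $Y=z^N$. In both cases,*
$$\mathbb E\int_0^\infty Y\,dA_j=\sqrt{2/\lambda_j}\;\mathbb E\int_0^\infty Y\,dl_j,\qquad \sum_j\sqrt{2\lambda_j}\;\mathbb E\int_0^\infty Y\,dl_j=1.\tag{3.2}$$

*Proof.* The process $Y$ is bounded, has finite variation and tends to $0$. Moreover, $Y+\sum_i\lambda_i\int Y\,dA_i$ is a martingale, so
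$$\sum_i\lambda_i\,\mathbb E\int_0^\infty Y\,dA_i=1.$$

Put $F=1-e^{-\sqrt{2\lambda_j}\,x_j}$. By Itô's formula, the finite variation part of $dF$ is $-\lambda_j(1-F)\,dA_j+\sqrt{2\lambda_j}\,dl_j$. Since $F\,dA_i=0$ for $i\ne j$, the process
$$YF+\lambda_j\int Y\,dA_j-\sqrt{2\lambda_j}\int Y\,dl_j$$
is a martingale starting from $0$. Taking expectations and letting $t\to\infty$ proves the first identity. The second follows by summation. ∎

For a spider marked at rate $n$, define
$$m_j(k)=\sqrt{2n}\;\mathbb E\int_0^\infty\mathbf 1_{\{N=k\}}\,dl_j,\qquad \hat m_j(z)=\sum_km_j(k)z^k,$$
with $m_j=0$ outside $\mathbb Z_+^I$. Each visit of $N$ to a point lasts an exponential time of mean $1/n$. Hence $\mathbb P(N(\tau_{|k|})=k)=n\,\mathbb E\int\mathbf 1_{\{N=k\}}dt$, and (3.2) gives
$$\sum_j(1-z_j)^{1/2}\hat m_j(z)=1,\qquad \sum_k\mathbb P\big(N(\tau_{|k|})=k\big)z^k=\sum_j(1-z_j)^{-1/2}\hat m_j(z).\tag{3.3}$$

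Write
$$(1-s)^{-1/2}=\sum_{r\ge0}u_rs^r,\qquad (1-s)^{1/2}=1-\sum_{r\ge1}q_rs^r .$$
Then $u_r=\binom{2r}r4^{-r}$ and $q_r=u_{r-1}-u_r>0$. Comparing coefficients in the first identity of (3.3), and in the difference of the two identities, we obtain
$$\sum_jm_j(k)=\mathbf 1_{\{k=0\}}+\sum_j\sum_{r\ge1}q_r\,m_j(k-re_j),\tag{3.4}$$
$$\mathbb P\big(N(\tau_{|k|})=k\big)=\sum_j\sum_{r\ge1}u_{r-1}\,m_j(k-re_j)\qquad(k\ne0).\tag{3.5}$$

### 3.2. A criterion of compactness

**Lemma 3.2.** *Every sequence $X^n\in\mathcal A(\mathcal O)$ has a subsequence along which $(x_j^n,l_j^n,A_j^n)_j$ converges in law, locally uniformly, to the corresponding processes of some $X\in\mathcal A(\mathcal O)$.*

*If $X^n$ is marked at rate $n$ and $F$ is continuous, the integrals $\int_0^TF(N^n/n)\,dl_j^n$ converge jointly with these processes to $\int_0^TF(A)\,dl_j$.*

*Proof.* For any controlled spider, the martingales $M_j=x_j-l_j$ have brackets $\langle M_i,M_j\rangle=\delta_{ij}A_j$, and the $A_j$ are 1-Lipschitz. The laws of $(M^n,A^n)$ are therefore tight, with uniformly bounded moments on bounded intervals. By Skorokhod's lemma, $l_j(t)=\sup_{s\le t}(-M_j(s))$. Thus $(x_j,l_j)$ is a continuous function of $M_j$.

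Pass to a limit and use its augmented natural filtration. The martingale property and the brackets persist. So do the relations
$$\sum_jA_j(t)=t,\qquad \int x\,dl_j=0,\qquad x_ix_j=0\ \text{ and }\int x_j\,dA_i=0\quad(i\ne j).$$
Consequently $W=\sum_jM_j$ is a Brownian motion and $x=W+l$ is a reflecting Brownian motion, whose zero set is Lebesgue-null. It follows that $dA_j=\mathbf 1_{\{x_j>0\}}dt$. The martingale $M_j-\int\mathbf 1_{\{x_j>0\}}dW$ has zero bracket and so vanishes.

All increments of $(l_j)_j$ remain in the closed convex cone generated by $\mathcal O$. Differentiating from the left with respect to $l$ gives a progressive $\mathcal O$-valued version of $\mathcal S$.

The last assertion follows from (3.1), because Stieltjes integrals are continuous under uniform convergence of the integrands and of the increasing integrators. ∎

### 3.3. Dynamic programming principle

Let $\xi$ have law $\mathbb P(\xi=r)=q_r$, so that $\mathbb P(\xi>r)=u_r$. Fix $n$. For functions on $\{k\in\mathbb Z_+^I:|k|\le n\}$, define
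$$Q_jV(k)=\mathbb E\,V\big(k+\min(\xi,n-|k|)\,e_j\big).$$
We call $|k|$ the *level* of $k$. On level $n$, each $Q_j$ is the identity.

Given $\phi\in C(\Delta)$, define $V=V_n$ by descending recursion on the level:
$$V(k)=\phi(k/n)\quad(|k|=n),\qquad V(k)=\min_{\theta\in\mathcal O}\sum_j\theta_jQ_jV(k)\quad(|k|<n).\tag{3.6}$$

**Proposition 3.3.** *For $X\in\mathcal A(\mathcal O)$ marked at rate $n$,*
$$\mathbb E\,\phi\big(N(\tau_n)/n\big)=V_n(0)+\sum_{|k|<n}\sum_jm_j(k)\,(Q_jV_n-V_n)(k)\ \ge\ V_n(0).\tag{3.7}$$
*Moreover, $V_n(0)\to\inf_{\mathcal A(\mathcal O)}\mathbb E\,\phi(A(1))$. If the feedback $\theta^n$ attains the minimum in (3.6), every limit point of the corresponding spiders attains this infimum.*

*Proof.* Expand $\sum_{|k|<n}\sum_jm_j(k)Q_jV(k)$ and collect the coefficient of $V(k')$.

* For $|k'|<n$, it is $\sum_jm_j(k')-\mathbf 1_{\{k'=0\}}$, by (3.4).
* For $|k'|=n$, it is $\mathbb P(N(\tau_n)=k')$, by (3.5) and $\mathbb P(\xi\ge r)=u_{r-1}$.

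This proves the equality in (3.7). The vector $(m_j(k))_j$ is a nonnegative multiple of an element of $\mathcal O$, so each inner sum is nonnegative. It vanishes for the feedback $\theta^n$.

Finally, $|N(\tau_n)-N(1)|=\big||N(1)|-n\big|$. With (3.1), this gives
$$\mathbb E\,|N(\tau_n)/n-A(1)|\le Cn^{-1/2}$$
for all spiders. The remaining assertions follow from the uniform continuity of $\phi$ and Lemma 3.2. ∎

The operators $Q_j$ fail to commute only because of the horizon. The next lemma computes the defect.

**Lemma 3.4.** *Let $i\ne j$, $b=n-|k|\ge1$ and $f(a)=\phi\big((k+ae_i+(b-a)e_j)/n\big)$. Then*
$$\kappa_{ij}(k):=(Q_iQ_j-Q_jQ_i)V(k)=\sum_{a=0}^{b-1}u_au_{b-1-a}\big(f(a+1)-f(a)\big).\tag{3.8}$$
*If $\phi$ is convex, $\kappa_{ij}$ is nondecreasing in the direction $e_i-e_j$. If $\phi$ is also symmetric, $\kappa_{ij}(k)\ge0$ whenever $k_i\ge k_j$. For $\phi(p)=\sum_jp_j^2$, we have $\kappa_{ij}(k)=2(k_i-k_j)/n^2$.*

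*Proof.* Use independent copies $\xi$ and $\xi'$ for the jumps in directions $i$ and $j$. If $\xi+\xi'\le b$, both orders lead to the same point. Otherwise both lead to level $n$, and the two values of $V$ are $f(\min(\xi,b))$ and $f((b-\xi')^+)$. In every case the difference is
$$\sum_{a=0}^{b-1}\big(f(a+1)-f(a)\big)\mathbf 1_{\{b-\xi'\le a<\xi\}}.$$
Taking expectations proves (3.8).

For convex $\phi$, each increment in (3.8) is nondecreasing in the direction $e_i-e_j$. For symmetric $\phi$, exchanging $k_i$ and $k_j$ changes the sign of $\kappa_{ij}$. Together these facts give the sign assertion.

For the quadratic cost, $n^2(f(a+1)-f(a))=2(k_i-k_j)+2(2a+1-b)$. The weights $u_au_{b-1-a}$ sum to one and are invariant under $a\mapsto b-1-a$, which gives the last formula. ∎

## 4. The fair spider and its optimality

Let $j(k)$ be the first index at which $k$ is minimal. By Lemma 3.2, applied to $F(a)=a_j-\min_ia_i$, every limit point of the spiders with feedback $e_{j(k)}$ and rate $n\to\infty$ is fair. This proves existence.

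We shall use the following representation of an arbitrary controlled spider. By Knight's theorem [17, Ch. V, §1], there are independent Brownian motions $B_j$, possibly on an extension of the space, with $M_j=B_j\circ A_j$. Put $L_j(r)=\sup_{s\le r}(-B_j(s))$ and $R_j=B_j+L_j$. Then
$$x_j=R_j\circ A_j,\qquad l_j=L_j\circ A_j .\tag{4.1}$$

Let $\mathcal Z_j$ be the zero set of $R_j$. Almost surely, it is the support of $dL_j$, is Lebesgue-null and unbounded, and contains no positive rational. Also $\mathcal Z_i\cap\mathcal Z_j=\{0\}$ for $i\neq j$, since planar Brownian motion does not return to the origin. Set
$$d_j(r)=\inf\big(\mathcal Z_j\cap(r,\infty)\big),\qquad d=(d_j)_j,\qquad D=\sum_jd_j .$$
Each $d_j$ is a right-continuous pure jump function, with jumps only on $\mathcal Z_j$. By Lévy's arcsine law for the last zero, $d_j(r)\overset d=r/G$.

**Proposition 4.1.** *For a fair spider, almost surely $A(D(r))=d(r)$ for all $r>0$, and $A$ is linear on each interval $[D(r-),D(r)]$.*

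*Proof.* First, for all $i,j,t$,
$$\mathcal Z_j\cap\big(A_i(t),A_j(t)\big)=\emptyset.\tag{4.2}$$
Otherwise $dL_j$ would charge this interval. Then $dl_j$ would charge $\{s\le t:A_j(s)>A_i(t)\}$, where $A_j>A_i$, contrary to (2.2).

Fix a rational $r>0$. Let $t$ be the last time at which $A(t)\le d(r)$ coordinatewise. For some $j$, we have $A_j(s)>d_j(r)$ for all $s>t$, and hence $A_j(t)=d_j(r)$. Since $d_j(r)\in\mathcal Z_j$, (4.2) gives $A_i(s)\ge d_j(r)>r$ for all $i$ and all $s>t$. Therefore
$$A_i(t)\in(r,d_i(r)]\qquad\text{for all }i.$$
If $A_i(t)<d_i(r)$ for some $i$, then $i\ne j$ and $x_i(t)>0$. So $A_j$ would be constant just after $t$, a contradiction. Thus $A(t)=d(r)$, and summing the coordinates gives $t=D(r)$.

Monotone limits give $A(D(r))=d(r)$ and $A(D(r-))=d(r-)$ for every $r>0$. At most one coordinate of $d$ jumps at $r$, so at most one coordinate of $A$ moves on $[D(r-),D(r)]$. ∎

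**Proof of Theorem 2.2 (i).** The intervals in Proposition 4.1 cover $(0,\infty)$. By (4.1), a fair spider is therefore a fixed measurable function of $(R_j)_j$. This proves uniqueness in law. Since (2.2) is invariant under scaling, the law of $(A(t)/t,i(t))$ does not depend on $t$. Hence
$$\mathbb E\int_0^\infty e^{-\lambda\cdot A}\,dA_j=\mathbb E\,\frac{\mathbf 1_{\{x_j(1)>0\}}}{\lambda\cdot A(1)}.$$

On the other hand, Proposition 4.1 gives
$$\int_0^\infty e^{-\lambda\cdot A}\,dA_j=\frac1{\lambda_j}\int_0^\infty\prod_{i\ne j}e^{-\lambda_id_i(r)}\;d_r\big(-e^{-\lambda_jd_j(r)}\big).$$
The $d_i$ are independent, so the expectation of the right side is
$$\mathbb E\int_0^\infty G_j^{-1}\exp\Big(-r\sum_i\lambda_iG_i^{-1}\Big)dr=\mathbb E\,\frac{\Pi_j}{\lambda\cdot\Pi}.$$
By Lemma A.1,
$$\mathbb P\big(A(1)\in dp,\ x_j(1)>0\big)=p_j\,\mathbb P(\Pi\in dp).$$
Both assertions about $A(T)$ follow. ∎

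**Lemma 4.2.** *Let $\mathcal O=\Delta$, and let $\phi$ be symmetric and convex. Then $Q_jV(k)=V(k)$ whenever $k_j=\min_ik_i$. If moreover $|k|<n$ and $i\ne j$, the function $P_i=Q_iV-V\ge0$ satisfies*
$$P_i(k)=\kappa_{ij}(k)+Q_jP_i(k).\tag{4.3}$$

*Proof.* We use descending induction on the level, the case $|k|=n$ being trivial. After a jump in a direction $i\ne j$, coordinate $j$ is still minimal and the level is higher. The induction hypothesis and Lemma 3.4 give
$$Q_iV(k)=Q_iQ_jV(k)=\kappa_{ij}(k)+Q_jQ_iV(k)\ge Q_jV(k),$$
where we used $Q_iV\ge V$. Thus $j$ attains the minimum in (3.6). Subtracting $V(k)=Q_jV(k)$ yields (4.3). ∎

**Proof of Theorem 2.2 (ii).** By scaling, take $T=1$. Lemma 4.2 shows that the feedback $e_{j(k)}$ attains the minimum in (3.6) for every $n$. Its limit points are fair, so Proposition 3.3 and part (i) give the inequality.

Now take $\zeta_n\downarrow0$ and the feedback $(1-I\zeta_n)e_{j(k)}+\zeta_n(1,\dots,1)$, which lies in $\mathcal O_{\zeta_n}$. For these spiders and every $t$,
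$$\int_0^t\frac{N_j^n-\min_iN_i^n}n\,dl_j^n\le\zeta_n\frac{|N^n(t)|}n\,l^n(t)\longrightarrow0$$
in probability. Their limit points are fair too, which proves the statement about the infimum. ∎

**Proof of Theorem 2.2 (iii).** Take $T=1$ and $\phi(p)=\sum_jp_j^2$. The value of $\mathbb E\,\phi(\Pi)$ is computed in Lemma A.2, so only the equality case remains.

Let $h\ge1$ be an integer, and suppose that $k_i-\min_jk_j\ge2h$ and $|k|<n-h$. Iterate (4.3) along the chain that starts at $k$ and always jumps in its first minimal direction. As long as the jumps total at most $h$, coordinate $i$ exceeds the minimum by at least $h$. Each such step contributes at least $2h/n^2$.

The renewal sequence of $\xi$ has generating function $(1-\sum_rq_rs^r)^{-1}=(1-s)^{-1/2}$. The expected number of these steps is therefore
$$\sum_{r=0}^hu_r=(2h+1)u_h\ge\sqrt h .$$
Thus $P_i(k)\ge2h^{3/2}/n^2$.

Fix a spider and $\delta\in(0,1)$. Mark the spider at rate $n$, take $h=\lceil\delta n\rceil$, and insert this bound in (3.7). Letting $n\to\infty$, using (3.1) and Fatou's lemma, we get
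$$\mathbb E\,\phi(A(1))-\mathbb E\,\phi(\Pi)\ \ge\ (2\delta)^{3/2}\,\mathbb E\int_0^{1-\delta}\mathbf 1_{\{A_i-\min_jA_j>2\delta\}}\,dl_i .$$
If the left side vanishes, let $\delta\downarrow0$. ∎

**Remark 4.3.** Convexity cannot be replaced by Schur-convexity. Take $I=2$ and the cost $\mathbf 1\{|p_1-\frac12|>\varepsilon\}$. By (2.3), the fair spider avoids this cost with probability $O(\varepsilon\log(1/\varepsilon))$. Now use $\mathcal S=e_1$ before time $\frac12-\varepsilon$ and $\mathcal S=e_2$ afterwards. Then $A_1(1)\overset d=\min(1,(\frac12-\varepsilon)/G)$, and the cost is avoided with probability of order $\sqrt\varepsilon$.

## 5. Explicit solution for two rays

**Proof of Theorem 2.3.** On $\mathbb R_+^2$, define the measures
$$\mu_j=\sqrt2\;\mathbb E\int_0^\infty\delta_{A(t)}\,dl_j(t).$$
Let $J_j$ denote convolution, in the $j$-th coordinate, with $ds/\sqrt{\pi s}$. It multiplies Laplace transforms by $\lambda_j^{-1/2}$. Divide the second identity of (3.2) by $\sqrt{\lambda_1\lambda_2}$ and invert both identities. This gives
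$$\mathbb E\int_0^\infty\delta_{A(t)}\,dA_1(t)=J_1\mu_1,\qquad J_2\mu_1+J_1\mu_2=\frac{da_1\,da_2}{\pi\sqrt{a_1a_2}}.\tag{5.1}$$

For $a\in\mathcal T$, put $b=T-a_1-a_2$. Fubini's theorem yields
$$\int_0^bK(a_1,a_2+v)\frac{dv}{\sqrt{\pi v}}=\int_0^b\frac{\phi'(a_1+s)}{\sqrt{\pi s}}\int_0^{b-s}\frac{dv}{\pi\sqrt{v(b-s-v)}}\,ds=\int_0^b\frac{\phi'(a_1+s)}{\sqrt{\pi s}}\,ds .$$
By the first identity of (5.1),
$$\mathbb E\,\phi(A_1(T))-\phi(0)=\int_{\mathcal T}\phi'(a_1)\,d(J_1\mu_1)=\int_{\mathcal T}K\,d(J_2\mu_1).$$
By the second identity of (5.1), this equals
$$-\iint_{\mathcal T}\frac{K^-(a)}{\pi\sqrt{a_1a_2}}\,da+\int_{\mathcal T}K^+\,d(J_2\mu_1)+\int_{\mathcal T}K^-\,d(J_1\mu_2).\tag{5.2}$$
The last two terms are nonnegative, which proves the lower bound.

We have $K(a)=\mathbb E\,\phi'\big(a_1(1-G)+(T-a_2)G\big)$. Thus $K$ is continuous, nondecreasing in $a_1$ and nonincreasing in $a_2$. For $b>0$, it follows that $\int_0^bK^+(a_1,a_2+v)v^{-1/2}dv$ is positive exactly when $K(a)>0$.

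The measures $\mu_j$ do not charge $\{b=0\}$, because $l$ is continuous. So the second term of (5.2) vanishes exactly when $\int_{\mathcal T}K^+d\mu_1=0$. Likewise, the third vanishes exactly when $\int_{\mathcal T}K^-d\mu_2=0$. These two conditions are (2.4).

To see that (2.4) can be met, extend $K$ continuously to $\mathbb R_+^2$. At rate $n$, use the feedback equal to $e_1$ where $K(k/n)\le0$ and to $e_2$ elsewhere. By Lemma 3.2, every limit point satisfies (2.4). ∎

## 6. Characterization of the limit laws

**Proof of Theorem 2.4.** Clearly (b) implies (a). If (a) holds, apply Lemma 3.2 to the rescaled spiders $(x(n\,\cdot)/\sqrt n,\,i(n\,\cdot))$. Any limit point satisfies (b).

**Step 1: (a) implies (c).** Fix $\lambda$, and for $c\ge1$ put
$$\Phi_j(c)=\sqrt{2/c}\;\mathbb E\int_0^\infty e^{-\lambda\cdot A/c}\,dl_j.$$
Lemma 3.1, applied to $\lambda/c$, gives
$$\sum_j\lambda_j^{1/2}\Phi_j(c)=1,\qquad \sum_j\lambda_j^{-1/2}\Phi_j(c)=\int_0^\infty\mathbb E\,e^{-\lambda\cdot A(cs)/c}\,ds\ \xrightarrow[c\to\infty]{}\ \int\frac{\Lambda(dp)}{\lambda\cdot p}.\tag{6.1}$$
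The limit follows from (a) by dominated convergence.

For $U>1$, define measures on $\Delta$ by
$$\nu_j^U=\frac{\sqrt{2\pi}}{\log U}\;\mathbb E\int_1^U\delta_{A(t)/t}\,\frac{dl_j(t)}{\sqrt t}.$$
Their sum $\nu^U$ is a probability measure, since $\mathbb E\,dl(t)=dt/\sqrt{2\pi t}$.

Let $\omega(t)=\min(t,1/t)^{1/2}$. Uniformly for $y\in[\min_j\lambda_j,\max_j\lambda_j]$,
$$\int_1^Uc^{-3/2}e^{-ty/c}\,dc=\frac1{\sqrt{ty}}\int_{ty/U}^{ty}\frac{e^{-s}}{\sqrt s}\,ds=\sqrt{\frac\pi{ty}}\,\mathbf 1_{[1,U]}(t)+O\Big(\frac{\omega(t)+\omega(t/U)}{\sqrt t}\Big).$$
Take $y=\lambda\cdot A(t)/t$ and integrate against $\mathbb E\,dl_j$. Since $\int_0^\infty\omega(t)\,dt/t<\infty$, we obtain
$$\frac1{\log U}\int_1^U\Phi_j(c)\,\frac{dc}c=\int\frac{\nu_j^U(dp)}{\sqrt{\lambda\cdot p}}+O\Big(\frac1{\log U}\Big).$$

Choose $U\to\infty$ along a sequence such that every $\nu_j^U$ converges weakly, to $\nu_j$ say. Put $\nu=\sum_j\nu_j$. For each $v\in\mathbb Q^I$, the inequality of measures
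$$\sum_jv_j\nu_j^U\le\Big(\max_{\theta\in\mathcal O}v\cdot\theta\Big)\,\nu^U$$
passes to the limit. Hence $\vartheta=(d\nu_j/d\nu)_j$ has an $\mathcal O$-valued version. Averaging (6.1) now gives (2.5).

**Step 2: (c) implies (a).** Consider the spider marked at rate $1$ with feedback
$$\theta(k)=\frac{\int\vartheta(p)\,p^k\,\nu(dp)}{\int p^k\,\nu(dp)}\in\mathcal O.\tag{6.2}$$
Where the denominator vanishes, choose $\theta(k)\in\mathcal O$ arbitrarily. This rule is the posterior mean of $\vartheta(p)$, for the prior $\nu$, if the rays seen at the marks are treated as a sample from $p$.

Define
$$m_j^*(k)=u_{|k|}\binom{|k|}{k}\int\vartheta_j(p)\,p^k\,\nu(dp),$$
where $\binom{|k|}k$ is the multinomial coefficient. Its generating function is $\int(1-z\cdot p)^{-1/2}\vartheta_j\,d\nu$. With $\lambda_j=1-z_j$, the first identity of (2.5) says that $m^*$ satisfies (3.4).

The array $m$ of our spider also satisfies (3.4). For both arrays, the vector at $k$ is $\theta(k)$ times the sum of its coordinates. Induction on $|k|$ therefore gives $m=m^*$. By (3.3) and the second identity of (2.5),
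$$\sum_k\mathbb P\big(N(\tau_{|k|})=k\big)z^k=\int\frac{\Lambda(dp)}{1-z\cdot p}.$$

So $N(\tau_h)$ is multinomial with parameters $(h,p)$, where $p$ has law $\Lambda$. Consequently the law of $N(\tau_h)/h$ converges to $\Lambda$. As in the proof of Proposition 3.3,
$$\mathbb E\,|N(\tau_h)-A(h)|\le C\sqrt h .$$
Since $A$ is Lipschitz, (a) follows.

**Step 3: (c) is equivalent to (d).** Let $I=2$ and $\mathcal O=\Delta$. Condition (c) now asks only for finite measures $\nu_1,\nu_2$ such that the functions
$$f_j(\lambda)=\lambda_j^{-1/2}\int(\lambda\cdot p)^{-1/2}\,\nu_j(dp)$$
satisfy
$$\lambda_1f_1+\lambda_2f_2=1,\qquad f_1+f_2=\int\frac{\Lambda(dp)}{\lambda\cdot p}.$$
The normalization of $\nu_1+\nu_2$ is the case $\lambda=(1,1)$.

For $\lambda_1\ne\lambda_2$, this linear system has the unique solution
$$f_j(\lambda)=\int\frac{p_j}{\lambda\cdot p}\,\Lambda(dp),$$
and the formula extends to $\lambda_1=\lambda_2$ by continuity. The conditions on $\nu_1$ and $\nu_2$ thus separate. By homogeneity, the condition on $\nu_1$ is
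$$\mathbb E\,\frac1{1+s\rho}=\int\frac{\nu_1(dp)}{\sqrt{p_1+sp_2}}\qquad(s>0).\tag{6.3}$$

Letting $s\downarrow0$ shows that $p_1^{-1/2}\nu_1$ must have mass at most one. Let $Y_1$ have, on $[0,\infty)$, the image of this measure under $p\mapsto p_2/p_1$, with the remaining mass at $\infty$. Every law on $[0,\infty]$ arises in this way from a finite measure $\nu_1$. By Lemma A.1, the right side of (6.3) equals
$$\mathbb E\,(1+sY_1)^{-1/2}=\mathbb E\,(1+sGY_1)^{-1},$$
and (6.3) is equivalent to $\rho\overset d=GY_1$. Exchanging the rays gives the condition on $1/\rho$. ∎

**Proof of Corollary 2.5.** Suppose (d) holds and $\mathbb P(\rho<\infty)>0$. Choose $y\in(0,\infty)$ with $\mathbb P(Y_1\le y)>0$. For small $\varepsilon$,
$$\mathbb P(\rho\le\varepsilon)\ge\mathbb P(Y_1\le y)\,\mathbb P(G\le\varepsilon/y)\ge c\sqrt\varepsilon$$
with $c>0$. This excludes constants in $(0,\infty)$.

For $p_1\sim\mathrm{Beta}(a,b)$, the probability $\mathbb P(\rho\le\varepsilon)$ has order $\varepsilon^b$. So $b\le\frac12$, and symmetrically $a\le\frac12$.

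Conversely, $\rho\overset d=\gamma_b/\gamma_a$, where the $\gamma$'s are independent gamma variables. If $b\le\frac12$, the beta–gamma identities give $\gamma_b\overset d=G\gamma_1\beta$ with independent factors. Here $\beta\sim\mathrm{Beta}(b,\frac12-b)$, and $\beta=1$ when $b=\frac12$. The same applies to $\gamma_a$, which proves (d). ∎

## 7. On the problem with a non-degenerate spinning measure

**Proof of Theorem 2.6.**

**Step 1: existence and optimality.** Let $V$ solve (3.6) for $\mathcal O=\mathcal O_\zeta$, and put $w=Q_1V-Q_2V$. On every level,
$$V=Q_2V+\zeta w-(1-2\zeta)w^-=Q_1V-\zeta w-(1-2\zeta)w^+ .$$
Apply $Q_1$ to the first expression and $Q_2$ to the second, and subtract. For $|k|<n$, this gives
$$w=\kappa_{12}+Q_1\big[\zeta w-(1-2\zeta)w^-\big]+Q_2\big[\zeta w+(1-2\zeta)w^+\big].$$

Both brackets are nondecreasing functions of $w$, and $w=0$ on level $n$. By Lemma 3.4 and descending induction, $w$ is nondecreasing in the direction $e_1-e_2$. By symmetry, it changes sign when the coordinates are exchanged. Hence $w\ge0$ where $k_1\ge k_2$, and $w\le0$ where $k_1\le k_2$.

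The feedback giving weight $1-\zeta$ to ray $j(k)$ therefore attains the minimum in (3.6), whatever $\phi$ and $n$. By Lemma 3.2, any limit point satisfies
$$\int_0^\infty(A_1-A_2)^+\,d(l_1-\zeta l)=\int_0^\infty(A_2-A_1)^+\,d(l_2-\zeta l)=0,$$
which is (2.6). By Proposition 3.3, it is optimal for $T=1$. Since (2.6) is invariant under scaling, Step 2 gives optimality for every $T$.

**Step 2: uniqueness in law.** Take a spider in $\mathcal A(\mathcal O_\zeta)$ satisfying (2.6), and represent it by (4.1). Put
$$\sigma_v=\inf\{t:l(t)>v\},\qquad \ell_j(v)=l_j(\sigma_v).$$
Then $\ell_1(v)+\ell_2(v)=v$, and $\ell_j'(v)=\mathcal S_j(\sigma_v)\in[\zeta,1-\zeta]$ for almost every $v$.

Let $H_j$ be the right-continuous inverse of $L_j$; it is strictly increasing. We have $L_j(A_j(\sigma_v))=\ell_j(v)$, whereas $L_j(A_j(t))>\ell_j(v)$ for $t>\sigma_v$. Hence $A_j(\sigma_v)=H_j(\ell_j(v))$.

Set $\Gamma(v,y)=H_1(y)-H_2(v-y)$, which is strictly increasing in $y$. Condition (2.6) says that, almost everywhere,
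$$\ell_1'=\zeta\ \text{ where }\Gamma(v,\ell_1(v))>0,\qquad \ell_1'=1-\zeta\ \text{ where }\Gamma(v,\ell_1(v))<0.$$

Given two such spiders, couple them so that they share $(R_1,R_2)$. Where $\ell_1(v)>\tilde\ell_1(v)$, either $\Gamma(v,\ell_1(v))>0$ or $\Gamma(v,\tilde\ell_1(v))<0$. In both cases $\ell_1'\le\tilde\ell_1'$ almost everywhere. Thus $(\ell_1-\tilde\ell_1)^+$ vanishes, and by symmetry $\ell_1=\tilde\ell_1$.

The two spiders therefore have the same values $A(\sigma_v)$, and so the same times $\sigma_v=|A(\sigma_v)|$. On each interval $[\sigma_{v-},\sigma_v]$ only one coordinate of $A$ moves. Hence $A=\tilde A$, and (4.1) shows that the spiders coincide. ∎

For $I\ge3$ and fixed $\zeta>0$, I do not know whether giving the largest possible weight to the least occupied ray is optimal. In that case Theorem 2.2 gives a lower bound, which is sharp as $\zeta\downarrow0$, and Theorem 2.4 still describes the limit laws.

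## Appendix A. Some analysis tools

**Lemma A.1.** *A finite measure $\mu$ on $\Delta$ is determined by the function $\lambda\mapsto\int(\lambda\cdot p)^{-1}\mu(dp)$. The law of a $[0,\infty]$-valued variable $\rho$ is determined by $s\mapsto\mathbb E(1+s\rho)^{-1}$. Finally, $\mathbb E(1+yG)^{-1}=(1+y)^{-1/2}$ for $y\ge0$.*

*Proof.* With $\lambda_j=1-z_j$, the Taylor coefficients of the first transform are positive multiples of the moments of $\mu$. Writing $\rho=p_2/p_1$ with $p$ of law $\Lambda$, the second transform determines $p_1\Lambda(dp)$, and hence the probability measure $\Lambda$. The last identity follows from $\mathbb E\,G^r=u_r$ and analytic continuation. ∎

**Lemma A.2.** *We have $\mathbb E\sum_j\Pi_j^2=\frac12\big(1+\mathbb E\min_j\chi_j^2\big)$. For $I=2$, the variable $\Pi_1$ has density (2.3), and*
$$\mathbb E(\Pi_1-\Pi_2)^2=1-\frac2\pi,\qquad \mathbb E\min(\Pi_1,\Pi_2)=\frac14 .$$

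*Proof.* Put $F(r)=\mathbb E\,e^{-r/G}$. The variable $1/G$ has the law of $1+C^2$, with $C$ standard Cauchy. So $-F'(r)=e^{-r}/\sqrt{\pi r}$. It follows that $F(r)=\mathbb P(\chi_1^2/2>r)$ and $rF''=-(r+\frac12)F'$. Using $y^{-2}=\int_0^\infty re^{-ry}dr$, we get
$$\mathbb E\sum_j\Pi_j^2=I\int_0^\infty rF''F^{I-1}\,dr=\int_0^\infty\Big(r+\frac12\Big)\,d(-F^I)=\frac12+\frac12\,\mathbb E\min_j\chi_j^2 .$$

Let $I=2$. Polar coordinates give $\mathbb E\min(\chi_1^2,\chi_2^2)=1-2/\pi$. The second moment follows, since $(\Pi_1-\Pi_2)^2=2(\Pi_1^2+\Pi_2^2)-1$.

For $0<y<1$, the density of $\Pi_1/\Pi_2=G_2/G_1$ at $y$ is
$$\frac1{\pi^2\sqrt y}\int_0^1\frac{dg}{\sqrt{(1-g)(1-yg)}}=\frac1{\pi^2y}\log\frac{1+\sqrt y}{1-\sqrt y}.$$
Substituting $y=p/(1-p)$ and using symmetry gives (2.3). Finally, substituting $\sqrt y=(1-s)/(1+s)$,
$$\mathbb E\min(\Pi_1,\Pi_2)=\frac4{\pi^2}\int_0^1\Big(\frac1{1+s}-\frac s{1+s^2}\Big)\log\frac1s\,ds=\frac4{\pi^2}\Big(\frac{\pi^2}{12}-\frac{\pi^2}{48}\Big)=\frac14 .\qquad∎$$

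## References

1. M. Barlow, K. Burdzy, H. Kaspi, A. Mandelbaum, Variably skewed Brownian motion, *Electron. Commun. Probab.* 5 (2000).
2. M. Barlow, J. Pitman, M. Yor, Une extension multidimensionnelle de la loi de l'arc sinus, *Séminaire de Probabilités XXIII*, Lecture Notes in Math. 1372 (1989), 294–314.
3. D. J. Daley, Certain optimality properties of the first-come first-served discipline for G/G/s queues, *Stochastic Process. Appl.* 25 (1987).
4. P. Étoré, M. Martinez, On the existence of a time inhomogeneous skew Brownian motion and some related laws, *Electron. J. Probab.* 17 (2012).
5. S. G. Foss, Approximation of multichannel queueing systems, *Siberian Math. J.* 21 (1980).
6. M. Freidlin, S.-J. Sheu, Diffusion processes on graphs: stochastic differential equations, large deviation principle, *Probab. Theory Related Fields* 116 (2000).
7. B. Hajek, Optimal control of two interacting service stations, *IEEE Trans. Automat. Control* 29 (1984).
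8. I. Karatzas, M. Yan, Semimartingales on rays, Walsh diffusions, and related problems of control and stopping, *Stochastic Process. Appl.* 129 (2019).
9. T. G. Kurtz, R. H. Stockbridge, Existence of Markov controls and characterization of optimal Markov controls, *SIAM J. Control Optim.* 36 (1998).
10. J. Lamperti, An occupation time theorem for a class of stochastic processes, *Trans. Amer. Math. Soc.* 88 (1958).
11. P. Lévy, Sur certains processus stochastiques homogènes, *Compositio Math.* 7 (1939).
12. A. Mandelbaum, Continuous multi-armed bandits and multiparameter processes, *Ann. Probab.* 15 (1987).
13. M. Martinez, I. Ohavi, Martingale problem for a Walsh spider process with spinning measure selected from its own local time, arXiv:2310.19354.
14. I. Ohavi, Stochastic scattering control of spider diffusion governed by an optimal diffraction probability measure selected from its own local time, arXiv:2501.18057.
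15. J. Pitman, Partition structures derived from Brownian motion and stable subordinators, *Bernoulli* 3 (1997).
16. J. Pitman, M. Yor, Arcsine laws and interval partitions derived from a stable subordinator, *Proc. London Math. Soc.* 65 (1992).
17. D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
18. P. Salminen, D. Stenlund, Occupation times on the legs of a diffusion spider, arXiv:2411.09976.
19. S. Watanabe, Generalized arc-sine laws for one-dimensional diffusion processes and random walks, *Proc. Sympos. Pure Math.* 57 (1995).
20. Y. Yano, On the joint law of the occupation times for a diffusion process on multiray, *J. Theoret. Probab.* 30 (2017).
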